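\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bh}{\widehat\beta}
\newcommand{\FD}{\widehat{\mathrm{FD}}}
\newcommand{\mFDR}{\widehat{\mathrm{mFDR}}}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{\bf Marginal false discovery rates for MCP and SCAD\\ with correlated Gaussian noise features}
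\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal false discovery rate (mFDR) estimates the number of noise features in a penalized regression model by a Gaussian tail probability. It is used with the nonconvex MCP and SCAD penalties, although its justification assumes a fixed number of features and uncorrelated noise features. We study it in high dimensions, with correlation strong enough to make the objective nonconvex. The noise features are Gaussian, and their correlation matrix need only have its smallest eigenvalue bounded away from zero. We consider stationary points that select at most $k$ features, where $k^2\log^3p=o(n)$, that predict at the usual sparse rate, and whose estimated number of false discoveries has a prescribed order between $\log p$ and $p$. With probability tending to one, and simultaneously over such fits, the realized number of false discoveries is at most $1+o(1)$ times the estimate whenever no noise coefficient exceeds $\gamma\lambda/2$. For global minimizers, and for any fit that is not improved by deleting its noise features, the factor is at most $4/(1+\sqrt{1-1/\gamma})^2+o(1)$, about $1.21$ for MCP with $\gamma=3$. An example shows that local optimality alone gives no bounded factor. The proof rests on a limit law: whatever the correlation, the selected noise coefficients of these fits are exponentially distributed.
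\end{abstract}

\section{Introduction}

A penalized regression model comes with a list of selected features, and its user needs to know how much of that list is noise. \citet{Breheny2019} proposed a simple answer. A feature enters the model when its correlation with the partial residuals exceeds the regularization parameter $\lambda$, so the number of noise features that enter should be about $2p\Phi(-\sqrt n\lambda/\sigma)$. Dividing by the size of the model gives an estimate of the marginal false discovery rate, or mFDR. The entry condition has the same form for the lasso \citep{Tibshirani1996}, the minimax concave penalty \citep[MCP;][]{Zhang2010} and SCAD \citep{Fan2001}, and one formula is used for all three. In Breheny's breast cancer example it gives an mFDR of 5\% for cross-validated MCP and 77\% for the cross-validated lasso. Can the first of these numbers be trusted?

The existing theory does not say. The results of \citet{Breheny2019} and \citet{Miller2019} keep $p$ fixed and require the correlations of noise features to vanish. Both papers argue that correlation makes the estimate conservative, as do \citet{Drysdale2019} for a related method, with support from simulations and a bivariate lasso calculation. Concave penalties raise a further difficulty. Correlation makes the objective nonconvex, so that there can be many solutions, and the one returned depends on the algorithm and can jump when the data change slightly.

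The theory of concave regularization addresses somewhat different questions. \citet{Zhang2010} and \citet{Zhang2012} bound model size and prove selection consistency under sparse eigenvalue conditions. \citet{Loh2015} control the error of every stationary point when the curvature of the loss dominates the concavity of the penalty. \citet{Feng2019} obtain error bounds under a restricted eigenvalue condition, including at smaller penalty levels. These results do not count false selections to the precision of a Gaussian tail, which changes by a constant factor when $\lambda$ changes by a fraction of order $1/\log p$. Precise asymptotics are available for the lasso with Gaussian features when $p$ is proportional to $n$ \citep{Su2017,Celentano2023}, and these rely on convexity. Knockoffs \citep{Candes2018} control false discoveries for any fitting method, but they require the distribution of the features and do not assess the model originally fitted.

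This paper proves that the mFDR formula bounds the realized number of false discoveries of MCP and SCAD, with leading constant 1 or a slightly larger explicit constant. The result is asymptotic. It assumes Gaussian noise features whose correlation matrix has a fixed positive lower eigenvalue bound, and it applies to sparse, accurate fits that satisfy one of two conditions ruling out spurious solutions. The lower eigenvalue bound may be far smaller than the concavity of the penalty, and there is no upper bound. Nothing is assumed about the correlation among the other features or about the strength of the signals. To our knowledge, this is the first such guarantee for a nonconvex penalty with correlated noise features.

\section{Marginal false discovery rates for concave penalties}

Let $y$ be the response and $X$ the $n\times p$ design matrix, with columns $x_j$. We consider the objective
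\begin{equation}
Q(\beta)=\frac1{2n}\norm{y-X\beta}^2+\sum_jP_\lambda(|\beta_j|),\qquad P_\lambda(t)=\lambda^2P(t/\lambda).
\end{equation}
Here $P(0)=0$, $P$ is continuously differentiable on $[0,\infty)$, and there are constants $\gamma>1$ and $0\le\omega\le1/\gamma$ such that
\begin{equation}\label{eq:pen}
P'(t)=1-\omega t\quad(0\le t\le1),\qquad (1-t/\gamma)_+\le P'(t)\le1\quad(t\ge0).
\end{equation}
MCP with parameter $\gamma$ has $\omega=1/\gamma$, and SCAD with parameter $\gamma$ has $\omega=0$.

Write $r=y-X\bh$ for the residuals and $\cS=\{j:\bh_j\ne0\}$ for the selected set. We call $\bh$ \emph{stationary} if
\[
\tfrac1nx_j'r=\sgn(\bh_j)P'_\lambda(|\bh_j|)\quad(j\in\cS),\qquad \tfrac1n|x_j'r|\le\lambda\quad(j\notin\cS).
\]
Every local minimizer is stationary. The estimators of \citet{Breheny2019} are
\begin{equation}\label{eq:fd}
\hat\sigma^2=\frac{\norm r^2}{n-|\cS|},\qquad \FD=2p\,\Phi(-\sqrt n\lambda/\hat\sigma),\qquad \mFDR=\frac{\FD}{|\cS|}.
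\end{equation}
The features are divided into a set $\cN$ of noise features and its complement $\cA$, which contains the causal features and everything correlated with them. The number of false discoveries is $V=|\cS\cap\cN|$, and we write $\pi_0=|\cN|/p$.

\subsection{Orthonormal case}\label{sec:ortho}

Suppose that $X'X/n=I$ and that the errors are $N(0,\sigma^2)$. Then feature $j$ is selected exactly when $|x_j'y|/n>\lambda$, so $V$ is binomial with mean $2|\cN|\Phi(-\sqrt n\lambda/\sigma)$.

The size of the selected noise coefficients will also matter. When $\sqrt n\lambda/\sigma$ is large, the excess of $|x_j'y|/n$ over $\lambda$ is approximately exponential with mean $\sigma^2/(n\lambda)$. A selected noise coefficient therefore has approximately exponential magnitude, with mean $\sigma^2/\{(1-\omega)n\lambda\}$. This is much smaller than $\lambda$.

\subsection{Local minimizers in the general case}\label{sec:example}

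With correlated features, local optimality does not imply a bound like \eqref{eq:fd}. Let $y\sim N(0,\sigma^2I)$, and let $X'X/n$ be block diagonal with $2\times2$ blocks of correlation $1-\kappa$, where $\kappa\gamma^2<1/2$. Use MCP, and let $\ell=\sqrt n\lambda/\sigma\to\infty$ with $p\Phi(-\ell)\to\infty$.

The objective separates over the blocks. In units of $\sigma/\sqrt n$, the least squares coefficients of a block are $W_0\pm W/\sqrt{2\kappa}$, where $W$ is standard normal and $W_0$ is an independent centered normal variable with variance below 1. Both coefficients exceed $\gamma\ell$ in magnitude with probability at least $\exp[-\{\kappa\gamma^2+o(1)\}\ell^2]$. The penalty is flat there, so they then form a strict local minimizer for their block. Choose this solution wherever it is available, and a global minimizer in each remaining block. The result is a local minimizer of $Q$ for which $V/\{2p\Phi(-\ell)\}\to\infty$ in probability.

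These spurious solutions have large noise coefficients, and their improvement in fit does not pay for their penalty. The next section shows that excluding either symptom is enough.

\section{Correlated noise features}

\subsection{Theory}

We let $n,p\to\infty$ with the function $P$ fixed, and make two assumptions.
\begin{itemize}
\item[(A1)] The rows of $X_\cN$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal. For a fixed $\kappa>0$, we have $\Sigma\succeq\kappa I$ and $\pi_0\ge\kappa$. The matrix $X_\cN$ is independent of $(X_\cA,y,e)$, where $e\in\mathbb R^n$ is a nonzero reference vector.
\item[(A2)] The deterministic sequences $k\ge1$ and $m$ satisfy $k^2\log^3p=o(n)$, $m/\log p\to\infty$ and $m=o(p)$.
\end{itemize}
In a linear model $e$ is the vector of errors, but no model for $(X_\cA,y,e)$ is required. Fix a constant $K>1$. We call a pair $(\lambda,\bh)$ a \emph{regular fit} if $\bh$ is stationary at $\lambda$ and
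\begin{equation}\label{eq:regular}
|\cS|\le k,\qquad \norm{r-e}^2\le K\,\frac{k\log p}n\,\norm e^2,\qquad m/K\le\FD\le Km.
\end{equation}
The first and third conditions can be checked from the fit. The second asks for the usual rate of prediction error in sparse regression.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\epsilon>0$. With probability tending to one, the following statements hold simultaneously for all regular fits.
\begin{itemize}
\item[(a)] If $\max_{j\in\cN}|\bh_j|\le\gamma\lambda/2$, then $V\le(1+\epsilon)\,\pi_0\FD$.
\item[(b)] If $Q(\bh)\le Q(\bh_\cA,0)$, then
\[
V\le(C_\gamma+\epsilon)\,\pi_0\FD,\qquad C_\gamma=\frac4{\bigl(1+\sqrt{1-1/\gamma}\bigr)^2}.
\]
When $m=o(\log^2p)$, the constant $C_\gamma$ can be replaced by 1.
\end{itemize}
\end{theorem}

The theorem bounds the realized count and holds for all regular fits at once. Consequently, both $\lambda$ and the stationary point may be chosen after seeing the data. A regular fit with $\mFDR\le q$ has false discovery proportion at most $(1+\epsilon)q$ under (a), and at most $(C_\gamma+\epsilon)q$ under (b). At the customary values $\gamma=3$ for MCP and $\gamma=3.7$ for SCAD, $C_\gamma$ is about $1.21$ and $1.16$. The constant in (a) matches the independent case: when $\Sigma=I$, display \eqref{eq:kkt} in the Appendix shows that every regular fit has $V\ge\{1-o_P(1)\}\pi_0\FD$.

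The hypothesis of (b) says that setting all noise coefficients to zero does not improve the objective. Global minimizers satisfy it. So does any stationary point for which $Q$ is convex in the selected coordinates. For MCP, this holds when the smallest eigenvalue of $X_\cS'X_\cS/n$ is at least $1/\gamma$, which is essentially the local convexity diagnostic of \citet{Breheny2011}. When all features are noise, the hypothesis holds for any algorithm that starts at zero and never increases the objective.

Assumption (A1) covers the autoregressive and exchangeable structures with correlation $0.8$ simulated by \citet{Breheny2019}. In both, the population MCP objective with $\gamma=3$ is already nonconvex in two coordinates. It also covers factor models with any number of factors, provided that each feature has idiosyncratic variance at least $\kappa$.

For global minimizers in the linear model, the prediction condition is automatic.

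\begin{corollary}\label{cor:global}
Let $y=X\beta+\varepsilon$, where $\beta$ has at most $k$ nonzero entries, $\beta_\cN=0$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Assume (A1) with $e=\varepsilon$ and (A2), and let $\epsilon>0$. For MCP or SCAD, with probability tending to one, every global minimizer with $1\le|\cS|\le k$ and $m/K\le\FD\le Km$ satisfies
\[
V/|\cS|\le(C_\gamma+\epsilon)\,\mFDR.
\]
\end{corollary}

\subsection{The size of the noise coefficients}

Correlation can greatly reduce the number of noise features selected. To the accuracy that matters here, however, it does not change the exponential law of Section~\ref{sec:ortho}.

\begin{theorem}\label{thm:exp}
Assume (A1) and (A2), and fix $x\ge0$. Uniformly over the regular fits that satisfy the hypothesis of either part of Theorem~\ref{thm:main},
\[
\#\Bigl\{j\in\cN:\ |\bh_j|>\frac{x\,\hat\sigma^2}{(1-\omega)n\lambda}\Bigr\}=Ve^{-x}+o_P(m).
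\]
\end{theorem}

To see how this leads to Theorem~\ref{thm:main}, consider a model containing only noise features, and let $L(b)$ be the reduction in squared error loss achieved by coefficients $b$. At a stationary point,
\[
L(2b)=2\sum_j|b_j|P'_\lambda(|b_j|),
\]
an expression in which the correlations do not appear. A Gaussian comparison inequality limits how large $L(2b)$ can be. Under (a), it shows that the sum of squared noise coefficients is asymptotically no larger than in the orthonormal case. Under (b), the multiplier 2 must be lowered to $1+\sqrt{1-1/\gamma}$, which produces $C_\gamma$. Theorem~\ref{thm:exp} then converts the sum of squares into a count.

Theorem~\ref{thm:exp} is the harder step, because the stationary point may be chosen adversarially. We first adjust the scores using an auxiliary convex problem. Stein's identity for that problem shows that the features near the threshold are almost uncorrelated, apart from a component of rank $o(m)$. Their interactions therefore shift their thresholds only within a low-dimensional family, and the memoryless property of the exponential distribution holds uniformly over that family. A separate argument excludes an accumulation of coefficients very close to zero.

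\section{Discussion}

The entry condition that MCP and SCAD share with the lasso does not by itself justify the mFDR formula, as Section~\ref{sec:example} shows. Once spurious solutions are excluded, the formula remains an upper bound under very general correlation, up to the constants in Theorem~\ref{thm:main}. It can be used without estimating $\Sigma$ and without knowing that the solution is unique.

The results have limits. We do not know whether $C_\gamma$ is optimal, or whether global minimizers obey the bound with constant 1 throughout the range of $m$. The guarantee is simultaneous over values of $\FD$ of one order, not over the entire path, and it does not cover a bounded number of expected false discoveries. The proofs give no useful rate of convergence. The noise features are Gaussian and are taken on their population scale. Finally, the condition $k^2\log^3p=o(n)$ serves only to pass from regression to a Gaussian sequence model, and it may be possible to weaken it.

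\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Notation and standard tools}

Write $c=1-\omega$, $p_0=|\cN|$ and $\Pb(x)=\Phi(-x)$, and let $Z$ be standard normal. Define $M$, $\tau$ and $M_\ell$ by
\[
M=\pi_0m=2p_0\Pb(\tau),\qquad M_\ell=2p_0\Pb(\ell).
\]
By (A2), $\tau\to\infty$, $\tau^2\le2\log p$ and $M/\tau^2\to\infty$. We use
\[
\Pb(x-u)\le\Pb(x)e^{u(x_++1)}\quad(u\ge0),\qquad \E(|Z|-x)_+^i\sim 2\,i!\,\Pb(x)/x^i\quad(x\to\infty).
\]
All $O_P$ and $o_P$ terms are uniform over the coefficient vectors under consideration. When a deterministic bound is needed for an $O_P(M)$ term, we bound it by $CM$ outside an event of arbitrarily small probability. Constants $C$ may change from line to line.

We use the following published results.
\begin{itemize}
\item[(T1)] If $f$ is $\sigma$-Lipschitz with median zero and $g\sim N(0,I)$, then $\Pr\{f(g)>x\}\le\Pb(x/\sigma)$ for $x\ge0$ \citep{Borell1975}.
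\item[(T2)] For a Lipschitz vector field $w$, $\E\,g'w(g)=\E\operatorname{div}w(g)$ \citep{Stein1981}.
\item[(T3)] The singular values of a standard Gaussian $N\times d$ matrix, $d\le N$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{Davidson2001}.
\item[(T4)] For $N$ independent points and a class of sets of VC dimension $d$, the expected maximal deviation of the counts from their means is at most $C\sqrt{Nd}$ \citep[Section 8.3]{Vershynin2018}. The proof by symmetrization does not need identical distributions.
\item[(T5)] If $\nu_w=N(w,\theta^2\tau^{-2}I)$, then $\log\int e^f\,d\nu_0\ge\int f\,d\nu_w-\tau^2\norm w^2/(2\theta^2)$. This follows from Jensen's inequality. Its use for uniform bounds is the PAC-Bayesian method \citep{Catoni2007}.
\end{itemize}

\subsection{Reduction to a sequence model}

Condition on $(X_\cA,y,e)$. Put $\sigma_e=\norm e/\sqrt n$ and $z=X_\cN'e/\norm e$, so that $z\sim N(0,\Sigma)$. For a regular fit, define
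\[
b=\frac{\sqrt n\,\bh_\cN}{\sigma_e},\qquad \ell=\frac{\sqrt n\,\lambda}{\sigma_e},\qquad v=z-\Sigma b,\qquad L(b)=z'b-\tfrac12b'\Sigma b.
\]

Let $d=y-X_\cA\bh_\cA-e$. This vector lies in the span of $y-e$ and at most $k$ columns of $X_\cA$. Write $\widehat\Sigma=X_\cN'X_\cN/n$ and $\norm u_\Sigma^2=u'\Sigma u$. For each $T\subset\cN$ with $|T|\le k+1$, apply (T3) to $X_T\Sigma_T^{-1/2}$ and to its projections on these spans. A union bound shows that, with probability tending to one,
\[
|u'(\widehat\Sigma-\Sigma)\tilde u|\le\epsilon_n\norm u_\Sigma\norm{\tilde u}_\Sigma,\qquad
|d'X_\cN u|\le\sqrt n\,\epsilon_n\norm d\,\norm u_\Sigma,
\]
for all such $d$ and all $u,\tilde u$ supported on a common $T$, where $\epsilon_n=C\sqrt{k\log p/n}$.

Since $r-e=d-X_\cN\bh_\cN$, these bounds and \eqref{eq:regular} give $\norm d^2/\sigma_e^2+\norm b_\Sigma^2\le2Kk\log p$. Hence every coordinate of $X_\cN'd/\norm e$ and of $(\widehat\Sigma-\Sigma)b$ is $O(k\log p/\sqrt n)=o(1/\tau)$.

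Also $\hat\sigma/\sigma_e=1+O(\epsilon_n)=1+o(\tau^{-2})$. The last condition in \eqref{eq:regular} therefore gives, for a constant $H$,
\begin{equation}\label{eq:window}
\ell=\tau+h/\tau\ \text{ with }|h|\le H,\qquad M_\ell=\{1+o(1)\}\pi_0\FD.
\end{equation}
Because $X_\cN'r/\norm e=z+X_\cN'd/\norm e-\widehat\Sigma b$, stationarity implies, for a deterministic sequence $\eta\to0$,
\begin{equation}\label{eq:kkt}
|v_j|\le\ell+\eta/\tau\ \text{ for all }j,\qquad |v_j-\sgn(b_j)P'_\ell(|b_j|)|\le\eta/\tau\ \text{ if }b_j\ne0.
\end{equation}
In particular,
\begin{equation}\label{eq:lower}
\sgn(b_j)v_j\ge\tau-(H+1)/\tau-|b_j|\quad\text{if }b_j\neq0.
\end{equation}
In the same way, the hypotheses of Theorem~\ref{thm:main} imply, respectively,
\begin{equation}\label{eq:cases}
\text{(a) }\ \norm b_\infty\le\gamma\ell/2,\qquad\text{(b) }\ L(b)\ge\sum_jP_\ell(|b_j|)-\eta\norm b_1/\tau.
\end{equation}
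From now on we work only with $z\sim N(0,\Sigma)$ and pairs $(\ell,b)$ satisfying \eqref{eq:kkt} with $|h|\le H$. Write $S$ for the support of $b$, so that $V=|S|$.

\subsection{The sum of squared coefficients}

The first lemma concerns a penalized form of the Wills functional. For that functional and its Gaussian comparison properties, see \citet{Vitale1996} and \citet{Mourtada2023}. We prove the version we need by Gaussian interpolation.

\begin{lemma}\label{lem:compare}
For any correlation matrix $\Sigma$ and any piecewise continuous $\psi$,
\[
\E\exp\sup_b\Bigl\{L(b)-\sum_j\psi(b_j)\Bigr\}\le\Bigl[\E\exp\sup_x\{xZ-x^2/2-\psi(x)\}\Bigr]^{p_0}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may restrict each coordinate of $b$ to a finite set. Let $A=\Sigma-I$ and $\Sigma_u=I+uA$ for $0\le u\le1$. For $z\sim N(0,\Sigma_u)$ and $\theta>1$, put
\[
J(b)=z'b-\tfrac12b'\Sigma_ub-\sum_j\psi(b_j),\qquad G=\theta^{-1}\log\sum_be^{\theta J(b)}.
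\]
Let $\bar b$ and $\Gamma$ be the mean and covariance of the distribution proportional to $e^{\theta J(b)}$. The Hessian of $e^G$ in $z$ is $e^G(\theta\Gamma+\bar b\bar b')$. Its partial derivative in $u$ is $-\tfrac12e^G\tr\{A(\Gamma+\bar b\bar b')\}$. Therefore
\[
\frac d{du}\E e^G=\frac{\theta-1}2\,\E\{e^G\tr(A\Gamma)\}.
\]
The distribution proportional to $e^{\theta J}$ maximizes entropy plus $\theta$ times the mean of $J$. Replacing it by the product of its marginals does not lower the entropy. Since $A$ has zero diagonal, the replacement changes the mean of $J$ by $u\tr(A\Gamma)/2$. Thus $\tr(A\Gamma)\le0$ for $u>0$, and $\E e^G$ is largest at $u=0$. Let $\theta\to\infty$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $t=2$ in case (a) of \eqref{eq:cases}, and fix $t\in(1,1+\sqrt{1-1/\gamma})$ in case (b). Then
\[
b'\Sigma b=O_P(M/\tau^2),\qquad \frac{c^2\tau^2}2\sum_{|b_j|\le1/2}b_j^2\le\frac4{t^2}M_\ell+o_P(M).
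\]
\end{lemma}

\begin{proof}
Let $\gamma_1=\gamma$ in case (a) and $\gamma_1=t(2-t)\gamma$ in case (b). In both cases $\gamma_1>1$. Fix $\gamma_2\in(1,\gamma_1)$, write $\rho_i(x)=\int_0^{|x|}(\ell-u/\gamma_i)_+\,du$, and set
\[
\psi(x)=\begin{cases}\ell|x|-(1-c/2)x^2/2,&|x|\le1,\\ \rho_2(x)+x^2/\tau,&|x|>1.\end{cases}
\]

We first evaluate the one-dimensional expectation in Lemma~\ref{lem:compare}. With $Y=(|Z|-\ell)_+$, the supremum over $|x|\le1$ is at most $\min(Y^2/c,Y)$. Its exponential has mean at most
\[
1+\E(Y^2e^Y)/c=1+\{2/c+o(1)\}\,2\Pb(\ell)/\tau^2.
\]
Put $c_2=1-1/\gamma_2$. The supremum over $|x|>1$ is positive only if $|Z|>\ell+c_2/2$. It therefore adds at most $\int_{\ell+c_2/2}^\infty e^{-f(u)}du$ to the expectation, where
\[
f(u)=\min_x\{(u-x)^2/2+\rho_2(x)+x^2/\tau\}.
\]
The function $f$ is nondecreasing on $[0,\infty)$. It satisfies $f(\ell+c_2/2)\ge\ell^2/2+c_2\ell/2-1$ and $f(u)\ge u^2/(\tau+2)$. Splitting the integral at $\tau^2$ shows that it is $o\{\Pb(\ell)/\tau^2\}$.

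Since $M/\tau^2\to\infty$, Lemma~\ref{lem:compare} and Markov's inequality give
\begin{equation}\label{eq:wills}
L(u)\le\sum_j\psi(u_j)+\frac{2M_\ell}{c\tau^2}+o_P(M/\tau^2)\quad\text{for all }u\in\mathbb R^{p_0}.
\end{equation}
This is uniform over $|h|\le H$ by a finite grid argument, because $\psi$ increases with $\ell$ and $M_\ell/M\to e^{-h}$.

Next we control the error terms. Write $B=b'\Sigma b\ge\kappa\norm b^2$. From $b'z\ge b'v$ and \eqref{eq:lower},
\[
\norm b_1/\tau\le\norm b^2+\sum_j|b_j|\{|z_j|-\tau+(H+2)/\tau\}_+\le2\norm b^2+O_P(M/\tau^2).
\]
Thus $\eta\norm b_1/\tau$ and $\norm b^2/\tau$ are both of the form $o(1)B+o_P(M/\tau^2)$. We denote any such term by $\Delta$.

The identity $L(tb)=t(2-t)L(b)+t(t-1)b'v$, together with \eqref{eq:kkt} and \eqref{eq:cases}, gives $L(tb)\ge\sum_j\Theta(t|b_j|)-\Delta$, where
\[
\Theta(tu)=t(2-t)P_\ell(u)+t(t-1)uP'_\ell(u).
\]
For $x\le1$ we have $\Theta(x)=\ell x-\omega x^2/2=\psi(x)+cx^2/4$. In general, \eqref{eq:pen} shows that $\Theta(x)$ is at least $\ell x-x^2/(2\gamma)$ for $x\le t\gamma\ell$, and at least $t(2-t)\gamma\ell^2/2$ beyond that point.

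In case (a) only values $x\le\gamma\ell$ occur, so $\Theta(x)\ge\rho_1(x)$. In case (b) the same inequality holds for every $x$. It is immediate below $\gamma_1\ell$ and above $t\gamma\ell$, and between these points it follows from concavity of the quadratic.

Finally, $\rho_1(x)-\rho_2(x)\ge c_3\min(x^2,\ell^2)$ for a constant $c_3>0$. Applying \eqref{eq:wills} at $tb$ gives
\begin{equation}\label{eq:energy}
\frac{ct^2}4\sum_{t|b_j|\le1}b_j^2+c_3\sum_{t|b_j|>1}\min(b_j^2,\ell^2)\le\frac{2M_\ell}{c\tau^2}+\Delta.
\end{equation}
Now apply \eqref{eq:wills} at $b$. We have $L(b)=B/2+b'v$ and $\psi(x)-xP'_\ell(x)\le C\min(x^2,\ell^2)+x^2/\tau$ for $x\ge0$. With \eqref{eq:energy}, this yields $B\le CM/\tau^2+\Delta$. Hence $B=O_P(M/\tau^2)$ and $\Delta=o_P(M/\tau^2)$. The second claim follows from \eqref{eq:energy}.
\end{proof}

\subsection{Very small coefficients}

Fix $R>0$. Let $\cB$ be the set of $b$ that satisfy \eqref{eq:kkt} for some $|h|\le H$ and have $\tau^2b'\Sigma b\le RM$. By Lemma~\ref{lem:energy}, it suffices to study $\cB$ for each fixed $R$. Write $a=\tau b$, so that $\norm a^2\le RM/\kappa$.

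We may assume $\kappa\le1/2$. With $\delta^2=\kappa$, write
\[
\Sigma=U'U+\delta^2I,\qquad z=U'g+\delta\zeta,
\]
where $g$ and $\zeta$ are independent standard Gaussian vectors. The columns $u_j$ of $U$ satisfy $\norm{u_j}^2=1-\delta^2$. A first moment calculation gives
\begin{equation}\label{eq:exception}
\sum_j(1+|\zeta_j|)\,1\{|\zeta_j|>2\tau\}=o_P(M).
\end{equation}
Put $d_j(w)=\tau(\tau-|z_j-u_j'w|)_+$ and $\Lambda=1+4/\delta^2$.

\begin{lemma}\label{lem:edge}
Uniformly over $\cB$, each of $\sum_je^{-\Lambda d_j(Ub)}$, $|S|$ and $\sum_{j\in S}d_j(Ub)$ is $O_P(M)$.
\end{lemma}

\begin{proof}
Fix $g$ and $w$. The variables $Y_j=z_j-u_j'w$ are then independent and normal with variance $\delta^2$. Let $I_j(w)$ indicate that $|Y_j|>\tau+(H+3)/\tau$.

Take a value $y\in[0,\tau+(H+3)/\tau]$ of $Y_j$ at which $|\zeta_j|\le2\tau$, and a point $\tilde y\in\tau+[H+3,H+4]/\tau$. Between $y$ and $\tilde y$, the log density of $Y_j$ has slope at most $4\tau/\delta^2$ in magnitude. The density at $y$ is therefore at most $Ce^{4d_j/\delta^2}$ times the density at $\tilde y$. Average over $\tilde y$, integrate over $y$, and treat negative values in the same way. This gives
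\[
\E\bigl[e^{-\Lambda d_j(w)}1\{|\zeta_j|\le2\tau\}\mid g\bigr]\le C\,\E[I_j(w)\mid g].
\]
For a sufficiently small constant $c_1>0$, the variables
\[
f_j(w)=c_1e^{-\Lambda d_j(w)}1\{|\zeta_j|\le2\tau\}-I_j(w)
\]
consequently satisfy $\E(e^{f_j(w)}\mid g)\le1$. By Markov's inequality, $\int\exp(\sum_jf_j)\,d\nu_0\le e^M$ with probability tending to one. On this event, (T5) gives
\[
\sum_j\int f_j\,d\nu_{Ub}\le M+RM/(2\theta^2)\quad\text{for all }b\in\cB.
\]

At $w=Ub$ we have $Y_j=v_j+\delta^2b_j$, so $|Y_j|\le\tau+(H+2)/\tau$ whenever $|a_j|\le1$. If also $|\zeta_j|\le2\tau$, then, with $d_j=d_j(Ub)$,
\[
\int f_j\,d\nu_{Ub}\ge c_1e^{-\Lambda(d_j+1)}-2\Pb\{(d_j+1)/\theta\}\ge\tfrac12c_1e^{-\Lambda(d_j+1)},
\]
provided that $\theta\le1$ is a sufficiently small constant. There are $O_P(M)$ other indices, and $f_j\ge-1$ for each of them. This proves the first claim. The other two follow because $d_j\le H+1+|a_j|$ on $S$, by \eqref{eq:lower}.
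\end{proof}

\begin{lemma}\label{lem:atoms}
For each $\epsilon>0$ there is an $\alpha>0$ such that, with probability at least $1-\epsilon-o(1)$, every $b\in\cB$ has fewer than $\epsilon M$ indices with $0<|a_j|\le\alpha$.
\end{lemma}

\begin{proof}
Split off a small part of $\delta\zeta$, writing $z=z^\circ+\chi/\tau$ with $\chi$ standard Gaussian and independent of $z^\circ$. Given $(g,\zeta)$, the variable $\chi_j$ is normal with mean $\zeta_j/(\delta\tau)$ and variance below 1. Define $d_j^\circ(w)$ as $d_j(w)$, with $z^\circ$ in place of $z$. Then
\[
\mu(S)=\int\prod_{j\in S}e^{-\Lambda d_j^\circ(w)}\prod_j\bigl(1+e^{-\Lambda d_j^\circ(w)}\bigr)^{-1}\nu_0(dw)
\]
is a probability distribution on subsets, and it depends only on $z^\circ$.

Fix $(g,\zeta)$ for which the quantities in Lemma~\ref{lem:edge} and \eqref{eq:exception} are at most $CM$, and fix $b\in\cB$. By (T5),
\[
-\log\mu(S)\le\frac{RM}{2\theta^2}+\int\Bigl\{\Lambda\sum_{j\in S}d_j^\circ(w)+\sum_je^{-\Lambda d_j^\circ(w)}\Bigr\}\nu_{Ub}(dw).
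\]
We have $|d_j^\circ(w)-d_j(Ub)|\le|\chi_j|+\tau|u_j'(w-Ub)|$. When $|\zeta_j|\le2\tau$, this bound has bounded exponential moments. The remaining indices are controlled by \eqref{eq:exception}. Hence the conditional mean of $-\log\mu(S)$ is $O(M)$, and
\begin{equation}\label{eq:mass}
\Pr\{\mu(S)\ge e^{-C'M}\mid g,\zeta\}\ge1/2
\end{equation}
for a constant $C'$ that does not depend on $\alpha$.

Suppose that $S_0=\{j:0<|a_j|\le\alpha\}$ has at least $\epsilon M$ members. Let $S_1=\{j:0<|b_j|\le1\}$ and $s=\sgn(b)$. Then $S_0\subset S_1$ and $|S\setminus S_1|=o(M)$. On $S_1$, \eqref{eq:kkt} reads
\[
\chi_j=\tau^2s_j-\tau z_j^\circ+hs_j+\{(\Sigma-\omega I)a\}_j+O(\eta).
\]
The matrix $\Sigma_{S_1}$ has at most $\sqrt\alpha\,|S|$ eigenvalues above $\alpha^{-1/2}$. Outside their eigenspace, the contribution of $a_{S_0}$ to this equation has norm at most $\sqrt{\alpha|S|}$.

Treat $h$, the coefficients outside $S_0$, and that eigenspace as free. Then $\chi_{S_1}$ is within $2\sqrt{\alpha CM}$ of an affine subspace determined by $z^\circ$ and the pattern $(S,S_0,S_1,s)$. For small $\alpha$ and large $n$, its codimension is at least
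\[
|S_0|-|S\setminus S_1|-\sqrt\alpha\,|S|-1\ge\epsilon M/2.
\]

A standard Gaussian vector in $q$ dimensions falls in a given ball of radius $\rho$ with probability at most $(e\rho^2/q)^{q/2}$. For a fixed pattern of this codimension, the event just described therefore has probability at most $(8e\alpha C/\epsilon)^{\epsilon M/4}$ given $z^\circ$.

Let $W$ be the sum of $\mu(S)$ over those patterns with $|S|\le CM$ and codimension at least $\epsilon M/2$ for which the event occurs. There are at most $6^{|S|}$ patterns for each $S$, so
\[
\E W\le6^{CM}(8e\alpha C/\epsilon)^{\epsilon M/4}.
\]
By \eqref{eq:mass} and Markov's inequality, the probability that the bounds $CM$ hold and an offending $b$ exists is at most $2e^{C'M}\E W$. This tends to zero when $\alpha$ is small enough.
\end{proof}

\subsection{Features near the threshold}

Define $\varphi(t)=\tfrac12\E(|t+\delta Z|-\tau)_+^2$, which is smooth, even and convex. Let
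\[
w^*=\arg\min_w\Bigl\{\tfrac12\norm w^2+\sum_j\varphi\bigl(u_j'(g-w)\bigr)\Bigr\},\qquad t_j=u_j'(g-w^*).
\]
Put
\[
z_j^*=t_j+\delta\zeta_j,\qquad \xi_j=\tau(|z_j^*|-\tau),\qquad D=\log\log\tau,\qquad \cC=\{j:\xi_j>-D\}.
\]
From here on, $s_j=\sgn(z_j^*)$. Let $\cG$ be the $\sigma$-field generated by $g$, $\cC$, $(s_j)_{j\in\cC}$ and $(z_j^*)_{j\notin\cC}$. None of these objects depends on $b$.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{itemize}
\item[(i)] $\tau^2\norm{w^*}^2=O_P(M)$, and $\Pr(|z_j^*|>x)\le2\Pb(x)$ for $x\ge0$. In particular, $\E|\cC|\le M\log^2\tau$.
\item[(ii)] With probability tending to one, there is a $\cG$-measurable subspace $\cE\subset\mathbb R^\cC$ of dimension at most $2M\tau^{-1/4}$ such that $\norm{\Pi(\Sigma_\cC-I)}\le\tau^{-1/8}$, where $\Pi$ is the projection on $\cE^\perp$.
\item[(iii)] On an enlarged probability space there are variables $(E_j)_{j\in\cC}$, independent and standard exponential given $\cG$, such that $\xi_j=E_j-D$ for all but $o_P(M)$ members of $\cC$.
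\end{itemize}
\end{lemma}

\begin{proof}
(i) Comparison with $w=0$ gives $\E\norm{w^*}^2\le p_0\E(|Z|-\tau)_+^2=O(M/\tau^2)$.

The map $g\mapsto g-w^*$ is the proximal map of an even convex function, so it is odd and 1-Lipschitz. Thus $t_j$ is symmetric, and by (T1), $|t_j|$ is stochastically smaller than $|u_j'g|$. It follows that
\begin{equation}\label{eq:order}
\E f(t_j)\le\E f(u_j'g)\quad\text{whenever $f(t)+f(-t)$ is nondecreasing in $|t|$.}
\end{equation}
This covers every convex $f$. It also covers $f(t)=\Pr(|t+\delta Z|>x)$, which gives the tail bound.

(ii) Let $F=\sum_j\varphi''(t_j)u_ju_j'$ and $\cT=\tr\{F^2(I+F)^{-1}\}$. We have $w^*=\sum_j\varphi'(t_j)u_j$, and the Jacobian of $w^*$ in $g$ is $F(I+F)^{-1}$. Moreover, $g'w^*\ge\sum_jt_j\varphi'(t_j)$. Hence (T2) gives
\[
\E\cT=\E\tr F-\E\,g'w^*\le\sum_j\E\{(1-\delta^2)\varphi''(t_j)-t_j\varphi'(t_j)\}.
\]
With $\mathrm{st}(x)=\sgn(x)(|x|-\tau)_+$, we have $\varphi'(t)=\E\,\mathrm{st}(t+\delta Z)$ and $\varphi''(t)=\E\{Z\,\mathrm{st}(t+\delta Z)\}/\delta$. By symmetry and \eqref{eq:order}, the $j$th term of the sum satisfies
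\begin{align*}
\E\{(\zeta_j/\delta-z_j^*)\,\mathrm{st}(z_j^*)\}
&\le2\E\{(\zeta_j/\delta-\tau)_+(z_j^*-\tau)_+\}\\
&\le2\E\{(\zeta_j/\delta-\tau)_+(z_j-\tau)_+\}.
\end{align*}
The variable $\zeta_j/\delta-z_j$ is independent of $z_j$ and has variance below $\delta^{-2}$. The last expression is therefore at most $2\E(Z-\tau)_+^2+2\E(Z-\tau)_+/\delta$. We conclude that
\begin{equation}\label{eq:stein}
\E\cT\le CM/\tau.
\end{equation}

Given $g$, the events $j\in\cC$ are independent. Since $\varphi''(t)=\Pr(|t+\delta Z|>\tau)$, their probabilities are at most $e^{CD}\varphi''(t_j)$. For $|t_j|\le\tau$ this follows from the bound on ratios of Gaussian tails, and otherwise $\varphi''(t_j)\ge1/2$.

Let $\Pi_1$ project on the eigenvectors of $F$ with eigenvalues above 1. Its rank is at most $2\cT$. Write $\Sigma_\cC-I=U_\cC'\Pi_1U_\cC+N$. The matrix $N$ has off-diagonal entries $u_i'(I-\Pi_1)u_j$ and diagonal entries $-\norm{\Pi_1u_j}^2$, so
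\[
\E(\tr N^2\mid g)\le e^{2CD}\bigl[\tr\{(I-\Pi_1)F^2\}+\tr(\Pi_1F)\bigr]\le2e^{2CD}\cT.
\]
By \eqref{eq:stein}, both $\operatorname{rank}\Pi_1$ and $\tr N^2$ are at most $M\tau^{-1/2}$ with probability tending to one. Let $\cE$ be spanned by the range of $U_\cC'\Pi_1$ and the eigenvectors of $N$ whose eigenvalues exceed $\tau^{-1/8}$ in magnitude.

(iii) Given $\cG$, the variables $\xi_j+D$, $j\in\cC$, are independent. Their densities on $x>0$ are proportional to
\[
\exp\{-\theta_jx-x^2/(2\delta^2\tau^2)\},\qquad
\theta_j=\frac{\tau-D/\tau-s_jt_j}{\delta^2\tau}=\frac{s_j\zeta_j}{\delta\tau}-\frac{\xi_j+D}{\delta^2\tau^2}.
\]
By \eqref{eq:order},
\begin{align*}
\Pr(z_j^*>\tau-D/\tau,\ |\zeta_j-\delta\tau|>\tau^{1/4})
&\le e^{D-\tau^2}\,\E e^{\tau t_j}\,\E\bigl(e^{\tau\delta\zeta_j}1\{|\zeta_j-\delta\tau|>\tau^{1/4}\}\bigr)\\
&\le2e^{D-\tau^2/2}\Pb(\tau^{1/4})=o\{\Pb(\tau)\}.
\end{align*}
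The negative side is symmetric, and $\Pr(\xi_j>\tau)=o\{\Pb(\tau)\}$ by (i). Thus $|\theta_j-1|\le\tau^{-1/2}$ for all but $o_P(M)$ members of $\cC$.

For these members, the conditional law is within total variation distance $O(\tau^{-1/2})$ of the standard exponential. Since $|\cC|\tau^{-1/2}=o_P(M)$, independent maximal couplings prove the claim.
\end{proof}

\subsection{The exponential law}

\begin{lemma}\label{lem:exp}
Let $V_x=\#\{j:c|a_j|>x\}$. For each fixed $x\ge0$, uniformly over $\cB$, we have $V_x=|S|e^{-x}+o_P(M)$.
\end{lemma}

\begin{proof}
\emph{Step 1: features far below the threshold carry little weight.}
For $j\in S$, put $\tilde\xi_j=\tau\{\sgn(b_j)z_j^*-\tau\}\le\xi_j$. We have
\[
b'z^*=b'v+b'\Sigma b-(Ub)'w^*\ge b'v-\norm{w^*}^2.
\]
Together with \eqref{eq:lower}, this gives
\[
\sum_{j\in S}|a_j|(\tilde\xi_j+H+1)\ge-\norm a^2-\tau^2\norm{w^*}^2.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:structure}(i), the positive terms on the left sum to $O_P(M)$. Hence
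\begin{equation}\label{eq:deep}
\sum_{j\in S:\ \tilde\xi_j\le-D/4}|a_j|\,|\tilde\xi_j|=O_P(M).
\end{equation}

\emph{Step 2: interactions within $\cC$ are essentially low-dimensional.}
For $j\in\cC$, consider the scaled excess of the partial residual score over the threshold,
\[
T_j=\tau\{s_j(v_j+b_j)-\ell\}=\xi_j-s_jf_j,\qquad f=\{(\Sigma-I)a\}_\cC-\tau U_\cC'w^*+hs_\cC.
\]
Enlarge $\cE$ by the two $\cG$-measurable vectors $U_\cC'w^*$ and $s_\cC$. The norm bound in Lemma~\ref{lem:structure}(ii) persists, and it implies $\norm{\Pi U_\cC'}\le2$ and $\norm{\Pi U_\cC'U_\cC}\le2$. Let $a_{\rm out}$ be the part of $a$ outside $\cC$. Then
\[
\Pi f=\Pi(\Sigma_\cC-I)a_\cC+\Pi U_\cC'Ua_{\rm out}.
\]
The first term has squared norm $o(M)$. The second equals $\Pi U_\cC'(Ua-U_\cC a_\cC)$ and has squared norm $O(M)$.

Round the coordinates of $a_{\rm out}$ to adjacent integers, independently and without bias, as in Maurey's empirical method \citep{Pisier1981}. The rounded vector $\hat a$ satisfies $\E|\hat a_j|=|a_j|$ and $\E\norm{U(\hat a-a_{\rm out})}^2\le\norm{a_{\rm out}}_1$. By \eqref{eq:deep}, $\norm{a_{\rm out}}_1=O_P(M/D)$. Hence there is an integer vector $\hat a$ supported outside $\cC$ such that, with $q=\Pi U_\cC'U\hat a$,
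\begin{equation}\label{eq:round}
\sum_j|\hat a_j|\,|\xi_j|\le CM,\qquad\norm q^2\le CM,\qquad\norm{\Pi f-q}^2=o_P(M).
\end{equation}

The integer vectors outside $\cC$ that satisfy the first two conditions form a $\cG$-measurable family. Its size is at most
\[
e^{2CM}\prod_{j\notin\cC}(1+3e^{-2|\xi_j|})=e^{O_P(M)}.
\]
Here $\E\sum_je^{-2|\xi_j|}=O(M)$, because $\Pr(\xi_j>-x)\le2\Pb(\tau)e^{x(1+1/\tau)}$ for $x\ge0$.

Fix $\epsilon,\epsilon'>0$. For each member of this family, at most $4CM/\epsilon^2$ indices have $|q_j|>\epsilon/2$. Given $\cG$, the probability that at least $\epsilon'M$ of them also have $E_j>D/4$ is at most $2^{4CM/\epsilon^2}e^{-\epsilon'MD/4}$. Since $D\to\infty$, this survives a union bound over the family.

Put $\vartheta=f-\Pi f\in\cE$ and $D_j=D+s_j\vartheta_j$. Combining the last bound with \eqref{eq:round} and Lemma~\ref{lem:structure}(iii), we obtain, for every fixed $\epsilon>0$,
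\begin{equation}\label{eq:cavity}
|T_j-(E_j-D_j)|\le\epsilon\quad\text{for all but $o_P(M)$ of the $j\in\cC$ with $E_j>D/4$.}
\end{equation}

\emph{Step 3: the memoryless property holds uniformly.}
For $\vartheta\in\cE$ and $x\ge0$, let
\[
N_x=\#\{j\in\cC:D_j\ge D/3,\ E_j>D_j+x\}.
\]
For fixed $\vartheta$, we have $\E(N_x\mid\cG)=e^{-x}\E(N_0\mid\cG)$. As $\vartheta$ varies, the sets being counted are intersections of two half-spaces in $\dim\cE+1$ dimensions, so their VC dimension is $O(\dim\cE)$. We also have $|\cC|\dim\cE=o_P(M^2)$. By (T4),
\begin{equation}\label{eq:memory}
N_x=e^{-x}N_0+o_P(M)\quad\text{uniformly over }\vartheta\in\cE.
\end{equation}

\emph{Step 4: from scores to coefficients.}
By \eqref{eq:kkt}, $T_j\le\eta$ if $s_jb_j\le0$, and $|T_j-c|a_j||\le\eta$ if $0<s_jb_j\le1$. Fix $0<2\epsilon<x$. In the next two paragraphs, we discard $o_P(M)$ indices.

An index counted by $N_{x+2\epsilon}$ has $T_j>x+\epsilon$ by \eqref{eq:cavity}. It is therefore counted by $V_x$.

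Conversely, an index counted by $V_x$ has $\tilde\xi_j>-D/4$ by \eqref{eq:deep}. Thus $j\in\cC$, $s_jb_j>0$ and $E_j>3D/4$. It also has $|a_j|\le D/4$, because $\norm a^2=O(M)$. By \eqref{eq:cavity}, $E_j-D_j$ is within $2\epsilon$ of $c|a_j|$. Hence $D_j\ge D/3$, and the index is counted by $N_{x-2\epsilon}$.

We have shown that
\[
N_{x+2\epsilon}-o_P(M)\le V_x\le N_{x-2\epsilon}+o_P(M).
\]
With \eqref{eq:memory}, this first gives $N_0=O_P(M)$. Letting $\epsilon\downarrow0$ then gives $V_x=e^{-x}N_0+o_P(M)$ for every $x>0$. Lemma~\ref{lem:atoms} allows us to let $x\downarrow0$, and so $|S|=N_0+o_P(M)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By Lemma~\ref{lem:energy}, all the fits in question belong to $\cB$, except on an event whose probability is arbitrarily small when $R$ is large. Moreover,
\[
c|a_j|=\{1+o(1)\}(1-\omega)n\lambda|\bh_j|/\hat\sigma^2.
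\]
The result follows from Lemma~\ref{lem:exp} and the monotonicity of $V_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $T>0$, Lemma~\ref{lem:exp} and the monotonicity of $V_x$ give
\[
|S|\int_0^Txe^{-x}dx+o_P(M)=\int_0^TxV_x\,dx=\frac12\sum_j\min(c|a_j|,T)^2.
\]
Only $O_P(M/\tau^2)$ indices have $|b_j|>1/2$. By Lemma~\ref{lem:energy}, the right side is therefore at most $4M_\ell/t^2+o_P(M)$. Since $T$ is arbitrary,
\[
V\le4M_\ell/t^2+o_P(M).
\]
Take $t=2$ for part (a), let $t\uparrow1+\sqrt{1-1/\gamma}$ for part (b), and use \eqref{eq:window}.

If $m=o(\log^2p)$, then $\tau^2\sim2\log p$. In case (b), Lemma~\ref{lem:energy} then gives $\norm b^2=O_P(M/\tau^2)=o_P(\tau^2)$, so the hypothesis of (a) holds as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Both penalties satisfy $P_\lambda\le C\lambda^2$. Thus $Q(\bh)\le Q(\beta)$ implies $\norm r^2\le\norm\varepsilon^2+Ckn\lambda^2$. Since $\FD\ge1$ for large $n$, we have $n\lambda^2\le2\hat\sigma^2\log p\le4\norm r^2\log p/n$. It follows that $\norm r^2-\norm\varepsilon^2\le C\sigma^2k\log p$ with probability tending to one.

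The vector $r-\varepsilon$ lies in the span of at most $2k$ columns of $X$. A union bound over these spans gives $|\varepsilon'(r-\varepsilon)|\le C\sigma\sqrt{k\log p}\,\norm{r-\varepsilon}$. Substituting both bounds into
\[
\norm{r-\varepsilon}^2=\norm r^2-\norm\varepsilon^2-2\varepsilon'(r-\varepsilon)
\]
yields $\norm{r-\varepsilon}^2\le C\sigma^2k\log p$. The fit is therefore regular for a sufficiently large $K$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\end{document}
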